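# On the precision attainable by analysis of covariance in cluster-randomized trials with many covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a cluster-randomized trial, the number of covariates $p$ is often a sizeable fraction of the number of clusters $m$. The known comparison of mixed-model, individual-level and cluster-level analysis of covariance (ANCOVA) holds $p$ fixed. It favors the cluster-level analysis when cluster sizes are equal and is inconclusive otherwise. We let $p/m\to\kappa\ge0$, allowing $p>m$. We construct an estimator of the average treatment effect that is asymptotically normal, with a consistent variance estimator, without any outcome model. Its variance can be made arbitrarily close to a limit $v^*$ that is no larger than the variance of any of the three classical analyses, whether or not cluster sizes vary. We then prove that $v^*$ is the exact efficiency bound among all estimators that are invariant to affine recoding of the covariates. This holds for equal cluster sizes with general covariance structure, and for unequal sizes if the covariates share an intracluster correlation or $p=o(m)$. With equal sizes, cluster-level ANCOVA is inefficient for every $\kappa>0$. All three classical analyses, and every invariant analysis of cluster means, can miss the bound by an arbitrarily large factor.

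## 1 Introduction

A cluster-randomized trial (CRT) typically enrolls many individuals but randomizes few clusters. Fifteen covariates are negligible next to a thousand participants, but not next to thirty clusters. This article asks how much precision covariate adjustment can deliver in that situation.

### 1.1 Covariate adjustment in CRTs: A brief review

Three analyses are in common use: a linear mixed model, least squares on individual data, and least squares on cluster means. Su and Ding (2021) studied the last two without outcome models. Wang et al. (2021) proved that mixed-model ANCOVA is robust to arbitrary misspecification and compared all three for fixed $p$. With equal cluster sizes and equal allocation, cluster-level ANCOVA is the most precise and the mixed model the least. With unequal sizes, none is uniformly best. They also noted that the cluster-level analysis has few degrees of freedom for covariates, a cost that fixed-$p$ asymptotics cannot measure. The efficient estimators of Wang et al. (2024) likewise need nuisance regressions that can be learned consistently.

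### 1.2 Robustness and precision with many covariates

For individually randomized trials, Lei and Ding (2021) and Lu, Yang and Wang (2023) remove the bias that many covariates create. Wager et al. (2016), Wu and Gagnon-Bartsch (2018) and Abadie et al. (2025) study regularized or leave-one-out adjustments. In high-dimensional prediction, Lecoiu et al. (2026) and Lu, Goodhill and Hu (2026) optimize over spectral shrinkage rules, the latter by Krylov approximation.

A CRT differs from these settings because it supplies two regressions. The between-cluster regression determines precision but is estimated poorly. The within-cluster regression is estimated well, but under misspecification it has a different target. The problem is how to combine them.

### 1.3 Our contributions

First, we give a robust estimator for $p$ proportional to $m$, with unequal cluster sizes and heterogeneous effects (Theorem 1). Second, we show that its limiting variance $v^*$ is at most that of each classical ANCOVA (Proposition 1). Third, our main result is a matching lower bound over all invariant estimators, linear or not (Theorem 2). Finally, we quantify what is lost by analyzing cluster means (Proposition 2).

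The estimator borrows own-observation deletion from the literature above, and combines estimating functions in the manner of Qu et al. (2000). Section 2 gives the framework, Sections 3 and 4 treat robustness and precision, and Section 5 concludes. Proofs are in the Supplementary Material.

## 2 Notation, Assumptions and the Proposed Estimator

### 2.1 Setup and estimand

Cluster $i=1,\dots,m$ has $N_i$ individuals and treatment $A_i\in\{0,1\}$. Put $\varepsilon_i=2A_i-1$ and $M=\sum_iN_i$. Individual $j$ has covariates $X_{ij}\in\mathbb R^p$, potential outcomes $Y_{ij}(a)$ with means $\mu_a$, and outcome $Y_{ij}=Y_{ij}(A_i)$. The estimand is $\Delta^*=\mu_1-\mu_0$. Let $R_{ij}=Y_{ij}-\mu_{A_i}$ and $\zeta_{ij}=(X_{ij}^\top,R_{ij})^\top$. Bars denote cluster means, and $\mathbf X$ is the $M\times(p+1)$ matrix of an intercept and the covariates. The letters $c,C$ denote positive constants.

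**Assumption 1** (Sampling, randomization and enrollment).

(a) Clusters are independent and identically distributed. Their law may depend on $m$, but the law of $N_i$ is fixed, with support $\mathcal N\subset\{2,\dots,n\}$.

(b) The $A_i$ are independent fair coins, independent of the clusters.

(c) Given $N_i$, individuals are exchangeable, the means of $X_{ij},Y_{ij}(0),Y_{ij}(1)$ do not depend on $N_i$, and
$$\mathrm{Cov}(\zeta_{ij},\zeta_{ij'}\mid N_i)=\Psi_B+1\{j=j'\}\Psi_W .$$

Part (c) holds whenever each cluster enrolls a simple random sample of non-informative size. It defines the between- and within-cluster components $\Psi_B,\Psi_W$ and imposes no outcome model.

**Assumption 2** (Regularity).

(a) $p/m\to\kappa\in[0,EN_1-1)$.

(b) The eigenvalues of $\Psi_W$ and of $\Psi_W+s\Psi_B$, $s\in\mathcal N$, lie in $[c,C]$, and $E\{Y_{ij}(a)-\mu_a\}^4\le C$.

(c) If $x_i$ stacks the centered covariates of cluster $i$, then $\mathrm{Var}(x_i^\top Gx_i\mid N_i)\le C\|G\|_F^2$ for every matrix $G$.

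(d) $\mathbf X^\top\mathbf X/m\succeq cI$ with probability tending to one.

Part (c) holds if $x_i$ is a bounded linear image of independent standardized variables with bounded fourth moments. Both (c) and (d) hold for normal covariates, and for fixed $p$ under bounded fourth moments. Outcomes may be discrete, nonlinear in the covariates, and arbitrarily dependent within clusters.

The *reference law* has the same cluster-size law and the same $(\Psi_B,\Psi_W)$, a constant treatment effect, and jointly normal $\zeta_{ij}$ given $N_i$. It also satisfies Assumptions 1 and 2.

### 2.2 Filters and the variance $v^*$

Let $P$ project onto the columns of $\mathbf X$, and let $B$ be the $m\times M$ matrix that takes cluster means. For $s\in\mathcal N$, let $J_s$ project onto the vectors that are constant on each cluster of size $s$ and zero elsewhere. Let $J_0=I-\sum_sJ_s$ be the within-cluster projection.

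A *filter* is a matrix $T=B\,w(P,J_0,(J_s)_s)$, where $w$ is a fixed noncommutative polynomial, or a limit of such matrices in operator norm, uniformly in the data and in $m$. Polynomial filters are linear combinations of the *words*
$$BJ_{s_0}PJ_{s_1}\cdots PJ_{s_l},\qquad s_0\in\mathcal N,\quad s_1,\dots,s_l\in\mathcal N\cup\{0\},$$
and $l\ge0$ is the length of the word. Write $T_{ij}\in\mathbb R^{1\times N_j}$ for the part of row $i$ acting on cluster $j$. Write $T^\circ$ for $T$ with every $T_{ii}$ set to zero. Let $\sigma_s^2$ be the residual variance in the linear regression of $\bar R_i$ on $\bar X_i$ given $N_i=s$.

**Assumption 3** (Existence of limits). Each $\sigma_s^2$ converges, and under the reference law the following limits exist for every filter:
$$\tau(T)=\lim m^{-1}E\sum_iT_{ii}\mathbf 1,\qquad Q(T)=\lim m^{-1}E\|TR\|^2 .$$

This always holds along a subsequence. Define
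$$v^*=\inf_{T:\,\tau(T)\ne0}\frac{4Q(T)}{\tau(T)^2},\qquad\text{equivalently}\qquad \frac4{v^*}=\sup_T\{2\tau(T)-Q(T)\}. \tag{1}$$
Thus $v^*$ depends only on the variance components and the cluster-size law. It is positive, because $E\|TR\|^2\ge cE\|T\|_F^2$ under the reference law.

### 2.3 The filtered ANCOVA estimator

Fix an integer $k\ge1$.

1. Let $\hat\mu_a$ be the average of $\bar Y_i$ in arm $a$. Put $\hat\Delta_0=\hat\mu_1-\hat\mu_0$ and $\hat R_{ij}=Y_{ij}-\hat\mu_{A_i}$.
2. Form a matrix $F$ and a vector $\hat\pi$ indexed by the words of length at most $k$. For the word $BJ_s$, the column is $BJ_s\hat R$ and the entry of $\hat\pi$ is the fraction of clusters of size $s$. For every other word $T$, the column is $T^\circ\hat R$ and the entry is $0$.
3. With $\hat\theta=(F^\top F/m+I/k)^{-1}\hat\pi$, set
$$\hat\Delta_k=\hat\Delta_0+\frac{2\,\varepsilon^\top F\hat\theta}{m\,\hat\pi^\top\hat\theta},\qquad \widehat{\mathrm{Var}}(\hat\Delta_k)=\frac{4\|F\hat\theta\|^2}{(m\,\hat\pi^\top\hat\theta)^2}.$$

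Each column $T^\circ\hat R$ is a prognostic score. It is obtained by alternately regressing on the covariates and averaging or centering within clusters, and then deleting each cluster's own contribution.

## 3 Results on Model Robustness

**Theorem 1.** Let Assumptions 1–3 hold.

(a) For each $k$, $\sqrt m(\hat\Delta_k-\Delta^*)$ converges in distribution to $N(0,v_k)$, and $m\widehat{\mathrm{Var}}(\hat\Delta_k)\to v_k$ in probability.

(b) The variance $v_k$ is the same as under the reference law, and $v_k\to v^*$ as $k\to\infty$.

When $\kappa>0$, the between-cluster slope cannot in general be estimated consistently. The variance $v_k$ includes the resulting error, and the variance estimator captures it.

## 4 Precision and the Efficiency Bound

### 4.1 Can one method match all the classical analyses when cluster sizes vary?

Each classical ANCOVA without interactions is a generalized least squares regression of $Y$ on the treatment and $\mathbf X$, with weight matrix $\Omega=\omega_0J_0+\sum_s\omega_sJ_s$.

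| Analysis | $\omega_0$ | $\omega_s$ |
|---|---|---|
| Individual-level | $1$ | $1$ |
| Mixed model with variance ratio $\gamma\ge0$ | $1$ | $1/(1+s\gamma)$ |
| Cluster-level | $0$ | $1/s$ |

Call the estimator $\hat\Delta_\Omega$, and put $T_\Omega=\mathrm{diag}(N_i)\,B\{\Omega-\Omega(P\Omega P)^+\Omega\}$.

**Proposition 1.** Let Assumptions 1–3 hold. Suppose $\mathbf X^\top\Omega\mathbf X\succeq c\,\mathbf X^\top\mathbf X$ with probability tending to one, which is automatic if $\omega_0>0$. Then $T_\Omega$ agrees with a filter on that event. If $\tau(T_\Omega)>0$, then
$$\sqrt m(\hat\Delta_\Omega-\Delta^*-b_m)\to N(0,v_\Omega),\qquad v_\Omega=4Q(T_\Omega)/\tau(T_\Omega)^2\ \ge\ v^* .$$
Here $b_m=o_p(1)$ does not depend on the assignment, and $b_m=0$ if the effect is constant. The convergence also holds for a mixed model whose estimated variance ratio $\hat\gamma$ converges in probability to $\gamma$, with $b_m$ evaluated at $\hat\gamma$.

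The comparison holds under every law satisfying the assumptions, even after the classical estimators are excused their bias $b_m$.

### 4.2 Can any other estimator be more precise?

Call an estimator *invariant* if it depends on the covariates only through $P$. Equivalently, it is unchanged by an invertible affine recoding of the covariates. All nine estimators in Table 1 of Wang et al. (2021) are invariant, as is $\hat\Delta_k$. An invariant estimator may be nonlinear and may depend on $(\Psi_B,\Psi_W)$. It cannot use prior knowledge of which covariates matter.

Call an estimator $\tilde\Delta$ *regular* at the reference law if $\sqrt m(\tilde\Delta-\Delta^*)$ has the same limit law under $\Delta^*=t/\sqrt m$ for every $t\in\mathbb R$.

**Theorem 2.** Let Assumptions 1–3 hold, together with one of the following:

(i) cluster sizes are equal;

(ii) the covariate block of $\Psi_B$ is a scalar multiple of that of $\Psi_W$;

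(iii) $\kappa=0$.

Then, under the reference law, the limit law of every regular invariant estimator has variance at least $v^*$. Every invariant estimator, regular or not, satisfies
$$\lim_{t\to\infty}\liminf_{m\to\infty}\sup_{|\Delta^*|\le t/\sqrt m}mE(\tilde\Delta-\Delta^*)^2\ge v^* .$$
In case (iii), $v^*=4/E(\sigma_{N_1}^{-2})$.

By Theorem 1, $v^*$ is approached under every admissible law with the given variance components. By Theorem 2, it cannot be improved under one of those laws. It is therefore the exact minimax asymptotic variance under arbitrary misspecification of the outcome model. For fixed $p$ and equal sizes, $v^*=4\sigma_n^2$ is the variance of cluster-level ANCOVA, in agreement with Wang et al. (2021).

### 4.3 How much is lost by analyzing cluster means?

Suppose $N_i=n$. Put $H=nBPB^\top$, whose eigenvalues lie in $[0,1]$. Let $\mu$ be its limiting eigenvalue distribution. With $U=(BR,\,BPJ_0R)$, let $\nu$ be the $2\times2$ matrix measure with moments $\operatorname{plim}U^\top H^lU/m$. Let $\Phi$ be the density, with respect to $\mu$, of the absolutely continuous part of $\nu$, and put
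$$\varphi(t)=\inf_{z\in\mathbb R}\,(1,z)\,\Phi(t)\,(1,z)^\top .$$
Write $\sigma^2=\lim\sigma_n^2$ and $\sigma_{\rm tot}^2=\lim\mathrm{Var}(\bar R_i)$.

**Proposition 2.** Let Assumptions 1–3 hold with $N_i=n$ and $\kappa>0$.

(a) The efficiency bound is $v^*=4\big/\int\varphi^{-1}\,d\mu$.

(b) For invariant estimators that use only $(\bar X_i,\bar Y_i,A_i)_i$, the efficiency bound is $v^{\rm sum}=4\sigma^2_{\rm tot}$ if $\kappa\ge1$. If $\kappa<1$, it is given by
$$\frac4{v^{\rm sum}}=\frac{1-\kappa}{\sigma^2}+\frac{\kappa^2}{\sigma_{\rm tot}^2-(1-\kappa)\sigma^2}.$$
In the latter case, cluster-level ANCOVA has $v_\Omega=4\sigma^2/(1-\kappa)>v^{\rm sum}\ge v^*$.

(c) Let $Y_{ij}=\Delta^*A_i+b^\top X_{ij}+(\beta-b)^\top\bar X_i+e_{ij}$, with all covariates and errors independent standard normal. Then
$$n\varphi(t)=1+t\min_{z}\Big\{\frac n\kappa\|\beta-zb\|^2+\frac{z^2}{1-t}\Big\}. \tag{2}$$
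If $\beta=2b$, then $nv^*/4\le1+4\kappa/(n-1-\kappa)$. If also $\kappa>1$, then $v^{\rm sum}$, the individual-level variance and the mixed-model variance for every $\gamma$ are all at least $c\|b\|^2$, where $c$ depends only on $(n,\kappa)$.

Part (a) has the form of Kolmogorov's (1941) interpolation formula: the bound is a harmonic mean of a spectral density. Cluster-level ANCOVA uses only the eigenvalue $t=0$. The mixed model uses the whole spectrum, but with a one-parameter weight function and with $z=1$ in (2).

To illustrate (c), take $n=21$, $\kappa=1/2$, $\|b\|=1$ and $\beta=2b$. In units of $4/n$, the asymptotic variances are as follows.

| Unadjusted | Cluster-level ANCOVA | Best analysis of cluster means | $v^*$ |
|---|---|---|---|
| 5 | 2 | 1.8 | at most 1.11 |

## 5 Discussion

The superiority of cluster-level ANCOVA depends on $p$ being negligible relative to $m$. Otherwise the individual data can carry first-order information about the treatment effect, and using it does not require a correct mixed model.

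One case is left open. If cluster sizes vary, $\kappa>0$ and condition (ii) fails, then Theorem 1 and Proposition 1 still hold, but we have not proved that $v^*$ is a lower bound. The bound is also minimax in nature: at a particular non-normal law, or under known sparsity, other methods may do better. We have assumed equal allocation, bounded non-informative cluster sizes, and covariates that vary within clusters. The results are asymptotic, and the choice of $k$ in small trials has not been studied.

# Supplementary Material

## A Proofs

We take $EX_{ij}=0$, which does not change $P$. Write $R_i=a_i+\varepsilon_id_i$, where $a_{ij}$ and $d_{ij}$ are half the sum and half the difference of the centered potential outcomes. Both have mean zero given $N_i$. Let $\mathcal A$ be the span of $J_0$ and the $J_s$.

Assumption 2(c) persists when the constant $1$ is appended to $x_i$. Taking $G$ of rank one shows that unit linear forms in $(1,x_i,R_i)$ have bounded fourth moments.

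### A.1 Filters under an arbitrary outcome law

**Lemma 1.** For all filters $T,T'$:

(a) $m^{-1}\sum_iT_{ii}\mathbf 1\to\tau(T)$ and $m^{-1}\|TR\|^2\to Q(T)$ in probability;

(b) there are constants $\alpha_s=\alpha_s(T)$ with $E\|T_{11}-\alpha_{N_1}\mathbf 1^\top/N_1\|^2\to0$;

(c) $m^{-1}\sum_{i\ne j}(T_{ij}d_j)(T'_{ji}d_i)=o_p(1)$;

(d) $\max_i|(T^\circ a)_i|=o_p(\sqrt m)$.

*Proof. Step 1: reduction to a ridge matrix.* Each assertion survives approximation in operator norm on events of probability tending to one. For (c), the sum is at most $\|T\|\|T'\|\|d\|^2$ in absolute value. For (d), $\|T^\circ\|\le2\|T\|$. Terms without $P$ are handled by the law of large numbers. Since $B^\top B\in\mathcal A$, it suffices to study $\mathcal W=PD_1P\cdots D_{L-1}P$ with $D_l\in\mathcal A$, multiplied on either side by elements of $\mathcal A$.

Let $\mathbb X=I_L\otimes\mathbf X$ and $\Lambda=I+t\sum_l(e_le_{l+1}^\top+e_{l+1}e_l^\top)\otimes D_l$, with $t>0$ so small that $\|\Lambda-I\|\le1/2$. Put
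$$\mathcal P=\mathbb X(\mathbb X^\top\Lambda\mathbb X+m\eta I)^{-1}\mathbb X^\top .$$
At $\eta=0$, the Neumann series shows that the $(1,L)$ block of $\mathcal P$ is $(-t)^{L-1}\mathcal W+O(t^L)$. Under Assumption 2(d), taking $\eta>0$ changes $\mathcal P$ by $O(\eta)$. We may therefore replace $\mathcal W$ by a block of $\mathcal P$ with fixed $t,\eta>0$. The matrix $\Lambda$ is block diagonal over clusters, and its block $\Lambda_i$ depends only on $N_i$.

*Step 2: replacement by the reference law.* Let $\mathbb R$ stack $L$ vectors of the form $DR$ with $D\in\mathcal A$. Let $Z_i$ be either $\mathbb X_i$ or $(\mathbb X_i,\Lambda_i^{-1}\mathbb R_i)$. Put $\hat G=(m^{-1}\sum_iZ_i^\top\Lambda_iZ_i+\eta I)^{-1}$, and let $G$ be the same inverse without cluster $i$. For a deterministic $\Gamma$ of bounded trace norm, the Woodbury identity gives
$$\mathrm{tr}\,\Gamma(\hat G-G)=-m^{-1}\mathrm{tr}\{(\Lambda_i^{-1}+Z_iGZ_i^\top/m)^{-1}Z_iG\Gamma GZ_i^\top\}.$$
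The factor $Z_iG\Gamma GZ_i^\top$ is bounded in $L^2$, so the Efron–Stein inequality gives $\mathrm{Var}(\mathrm{tr}\,\Gamma\hat G)=O(1/m)$.

By Assumption 2(b,c), $Z_iGZ_i^\top/m$ is within $O_{L^2}(m^{-1/2})$ of its mean given $(G,N_i)$. Hence, up to $O(m^{-3/2})$, the conditional mean of the display depends on cluster $i$ only through its second moments given $N_i$. Replacing the clusters one at a time by reference clusters therefore changes $E\,\mathrm{tr}\,\Gamma\hat G$ by $O(m^{-1/2})$.

For the second choice of $Z_i$, the last diagonal entry of $\hat G$ is the reciprocal of $\eta+\mathbb R^\top\Lambda^{-1}\mathbb R/m-\mathbb R^\top\mathcal P\mathbb R/m$. So $\mathbb R^\top\mathcal P\mathbb R/m$ is within $o_p(1)$ of a deterministic sequence common to both laws. Polarization and uniform integrability give the second part of (a).

*Step 3: blocks.* Fix a bounded set $\mathcal S$ of clusters. Let $G$ now be the inverse built from the $\mathbb X_i$ outside $\mathcal S$, and let $D=\mathbb X_{\mathcal S}G\mathbb X_{\mathcal S}^\top/m$. The $\mathcal S\times\mathcal S$ block of $\mathcal P$ is $D(I+\Lambda D)^{-1}$. Split $D=D^{\rm d}+D^{\rm o}$ into its cluster-diagonal and off-diagonal parts. Then
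$$D(I+\Lambda D)^{-1}=D^{\rm d}(I+\Lambda D^{\rm d})^{-1}+(I+D\Lambda)^{-1}D^{\rm o}(I+\Lambda D^{\rm d})^{-1}. \tag{3}$$
The inverses are bounded, and $D^{\rm o}=O_{L^4}(m^{-1/2})$. By Step 2, the $i$th block of $D^{\rm d}$ is within $o_p(1)$ of a deterministic function of $N_i$ common to both laws. The same is then true of $T_{ii}$, which gives the first part of (a). By exchangeability, $E(T_{11}\mid N_1=s)$ is a multiple of $\mathbf 1^\top$. The multiple converges, by Assumption 3 applied to the rows of $T$ of size $s$. This proves (b).

For (c), let $\mathcal S$ consist of $\ell$ disjoint pairs, one of which is $(1,2)$. By (3) and Hölder's inequality, $m(T_{12}d_2)(T'_{21}d_1)$ equals, up to $o_{L^1}(1)$, a sum of boundedly many terms
$$m^{-1}d_{1j_1}d_{2j_2}\,(x_{1j_3}^\top G_1x_{2j_4})(x_{2j_5}^\top G_2x_{1j_6}),$$
with bounded coefficients depending on $(N_1,N_2)$. Here the $x_{ij}$ are rows of $\mathbf X$, and $G_1,G_2$ are bounded matrices determined by the clusters outside $\mathcal S$. These terms are bounded in $L^{4/3}$.

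Because $E(d_{ij}\mid N_i)=0$, Assumption 2(c) and duality give $\|E(d_{ij}x_{ij'}x_{ij''}^\top\mid N_i)\|_F\le C$. Each term therefore has mean $O(1/m)$ given the outside clusters. The leading terms of the $\ell$ pairs are conditionally independent, so the von Bahr–Esseen inequality bounds the $L^1$ norm of the average over pairs by $C\ell^{-1/4}+o(1)$. The statistic in (c) is $(m-1)/m$ times the mean of such averages over all choices of pairs. Letting $\ell\to\infty$ proves (c).

For (d), take $\mathcal S=\{i\}$, and let $\mathbf a$ be built from $a$ as $\mathbb R$ is from $R$. Then $\sum_{j\ne i}\mathcal P_{ij}\mathbf a_j=(I+D\Lambda_i)^{-1}\mathbb X_i\beta$, where $\beta=G\sum_{j\ne i}\mathbb X_j^\top\mathbf a_j/m$. This vector is independent of cluster $i$, and $\|\beta\|^2\le Cm^{-1}\sum_{j\ne i}\|a_j\|^2$. The expression thus has bounded fourth moments, and its maximum over $i$ is $O_p(m^{1/4})$. ∎

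### A.2 Proofs of Theorem 1 and Proposition 1

Put $T^\sharp=T^\circ+\sum_s\alpha_s(T)BJ_s$. By Lemma 1(b) and the fourth-moment bound, $\|(T-T^\sharp)R\|^2=o_p(m)$.

**Lemma 2.** For every filter $T$, $m^{-1/2}\varepsilon^\top T^\sharp R\to N(0,Q(T))$ in distribution.

*Proof.* Let $\Xi_{ij}=T_{ij}d_j$ for $i\ne j$, and $\Xi_{ii}=0$. Then
$$\varepsilon^\top T^\sharp R=\sum_i\alpha_{N_i}\bar d_i+\varepsilon^\top T^\sharp a+\varepsilon^\top\Xi\varepsilon .$$
Given the clusters, the last two terms have mean zero and total variance $\|T^\sharp a\|^2+\|\Xi\|_F^2+\mathrm{tr}\,\Xi^2$. Also,
$$E(\|T^\sharp R\|^2\mid\text{clusters})=\|T^\sharp a\|^2+\|\Xi\|_F^2+\sum_i\alpha_{N_i}^2\bar d_i^{\,2}.$$
By Lemma 1(a,c) and uniform integrability, the conditional variance is $m\{Q(T)-E\alpha_{N_1}^2\bar d_1^{\,2}+o_p(1)\}$.

We have $\|\Xi\|\le C\max_j\|d_j\|=o_p(\sqrt m)$. With Lemma 1(d), the sum of squared coefficients involving any one $\varepsilon_i$ is uniformly $o_p(m)$. The invariance principle for multilinear polynomials of bounded degree with vanishing influences (Mossel et al., 2010) lets us replace $\varepsilon$ by a standard normal vector. Diagonalizing $\Xi+\Xi^\top$, whose eigenvalues are $o_p(\sqrt m)$, then gives conditional asymptotic normality. The first term is a sum of independent mean-zero variables determined by the clusters. Multiplying characteristic functions finishes the proof. ∎

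*Proof of Theorem 1.* Let $\tilde\varepsilon\in\mathbb R^M$ repeat $\varepsilon_i$ within cluster $i$. Then
$$\hat R-R=O_p(m^{-1/2})\mathbf 1-\tfrac12(\hat\Delta_0-\Delta^*)\tilde\varepsilon,\qquad \hat\Delta_0-\Delta^*=O_p(m^{-1/2}).$$
Let $F_0$ be $F$ computed from $R$, so that $\|F-F_0\|=O_p(1)$. The variables $\varepsilon^\top T^\circ\mathbf 1$, $\varepsilon^\top T^\circ\tilde\varepsilon$ and $\varepsilon^\top BJ_s\mathbf 1$ have mean zero and variance $O(m)$. Moreover, $\varepsilon^\top BJ_s\tilde\varepsilon$ counts the clusters of size $s$. Hence
$$\hat\Delta_k-\Delta^*=\frac{2\,\varepsilon^\top F_0\hat\theta}{m\,\hat\pi^\top\hat\theta}+O_p(1/m).$$

Each column of $F_0$ equals $T_l^\sharp R$ for a filter $T_l$. Either $T_l=BJ_s$, or $T_l=T-\sum_s\alpha_s(T)BJ_s$ for a word $T$. These filters span the words of length at most $k$, and $\hat\pi_l\to\tau(T_l)$.

Write $T_\theta=\sum_l\theta_lT_l$. By Lemma 1, $\hat\theta$ converges in probability to the maximizer $\theta_k$ of
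$$2\tau(T_\theta)-Q(T_\theta)-\|\theta\|^2/k .$$
Lemma 2 gives (a), with $v_k=4Q(T_{\theta_k})/\tau(T_{\theta_k})^2\ge v^*$. This depends only on $(\tau,Q)$. Finally, $4/v_k$ is at least the maximum of the last display, which tends to $4/v^*$ by (1). ∎

*Proof of Proposition 1.* On the stated event, the nonzero eigenvalues of $P\Omega P$ are bounded below. So $(P\Omega P)^+$ is a fixed continuous function of $P\Omega P$, and $T=T_\Omega$ agrees with a filter. Since $T\mathbf 1=0$,
$$\hat\Delta_\Omega-\Delta^*=2\varepsilon^\top TR/\varepsilon^\top T\tilde\varepsilon .$$
The denominator is $\sum_iT_{ii}\mathbf 1+O_p(\sqrt m)$. With $\delta_i=T_{ii}-\alpha_{N_i}\mathbf 1^\top/N_i$,
$$\varepsilon^\top TR=\varepsilon^\top T^\sharp R+\sum_i\delta_id_i+\sum_i\varepsilon_i\delta_ia_i .$$
By Lemma 1(b), the two sums are $o_p(m)$ and $o_p(\sqrt m)$. Lemma 2 gives the claim with $b_m=2\sum_i\delta_id_i/\sum_iT_{ii}\mathbf 1$, and (1) gives $v_\Omega\ge v^*$.

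For the mixed model, $T$ has a locally bounded derivative in $\gamma$. The conditionally centered parts of the numerator and denominator thus have derivatives of $L^2$ norm $O(\sqrt m)$. Their oscillation over a shrinking interval is $o_p(\sqrt m)$, which covers $\hat\gamma$. ∎

### A.3 A Gaussian information inequality

We use the following identity. Let $\mu$ be a compactly supported probability measure and $\nu$ a finite, compactly supported, positive semidefinite $2\times2$ matrix measure. Define $\Phi$ and $\varphi$ as in Section 4.3. Then
$$\sup_{f,g\text{ polynomials}}\Big\{2\int f\,d\mu-\int(f,g)\,d\nu\,(f,g)^\top\Big\}=\int\varphi^{-1}d\mu. \tag{4}$$
Indeed, polynomials are dense in $L^2(\mu+\mathrm{tr}\,\nu)$. We may therefore take $f,g$ bounded and measurable, set them to zero on the singular part, and maximize pointwise.

**Lemma 3.** Let $(Z,y,u)$ be an $m\times(q+2)$ matrix with independent, identically distributed centered normal rows, whose covariance has eigenvalues in $[c,C]$. Let $q/m\to\kappa\in(0,\infty)$. Put $r=y-E(y\mid Z,u)$, with coordinate variance $\sigma^2$, and
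$$K=ZZ^\top/m,\qquad U=(y,u),\qquad \xi=\sigma^{-2}E(r\mid K,U).$$
Every subsequence has a further subsequence along which all $\mathrm{tr}\,K^l/m$ and $U^\top K^lU/m$ converge in probability to constants, and
$$\limsup\frac{E\|\xi\|^2}m\le\sup_{f,g\text{ polynomials}}\operatorname{plim}\frac{2\,\mathrm{tr}f(K)-\|f(K)y+g(K)u\|^2}{m}.$$

The idea is to remove a little noise from $Z$. The part of the resulting score that is not a spectral filter can be randomized by a few reflections. These move the covariates so little that restoring the noise hides them.

*Proof. Step 1: removing noise.* For $0\le h\le c/2$, write $Z=Z_h+\sqrt h\,\mathcal E$, where $\mathcal E$ is standard normal and independent of the Gaussian matrix $(Z_h,U)$. Define $K_h,r_h,\sigma_h,\xi_h$ from $(Z_h,U)$.

Gaussian projection gives $E(r_h/\sigma_h^2\mid Z,U)=r/\sigma^2$. By rotational invariance of $\mathcal E$, the law of $K$ given $(Z_h,U)$ depends only on $K_h$. Call it $\mathsf K(\cdot\mid K_h)$. It follows that $\xi=E(\xi_h\mid K,U)$, and so
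$$E\|\xi\|^2=E\langle\xi_h,\xi\rangle. \tag{5}$$

*Step 2: spectral limits.* Let $\Sigma$ be the row covariance of $Z$, and $\Gamma$ its $q\times2$ covariance with $U$. Pass to a subsequence along which the following converge: the eigenvalue distribution of $\Sigma$, to $\mathsf H$; the matrix measure with moments $\Gamma^\top\Sigma^l\Gamma$, to $\mathsf G$; and the row covariance of $U$. The row covariance of $U$ given $Z_h$ then converges to some $\Theta_h\succeq(c/2)I$, continuous in $h$. Put $\Sigma_h=\Sigma-hI$. We use three known facts.

- The eigenvalue distribution of $K_h$ converges to a law $\mu_h$. For $z\in\mathbb C^+$, its Stieltjes transform $\mathfrak g_h(z)$ is the unique solution in $\mathbb C^+$ of
$$z=\mathfrak z_h(\mathfrak g):=-\frac1{\mathfrak g}+\kappa\int\frac{t-h}{1+(t-h)\mathfrak g}\,\mathsf H(dt)$$
(Silverstein, 1995).
- The function $\mathfrak g_h$ extends continuously to real $x\ne0$. The law $\mu_h$ has density $\mathrm{Im}\,\mathfrak g_h/\pi$ there, and mass $(1-\kappa)_+$ at zero (Silverstein and Choi, 1995).
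- Bilinear forms of $Z_h^\top(K_h-z)^{-1}Z_h/m-\mathfrak g_h\Sigma_h(I+\mathfrak g_h\Sigma_h)^{-1}$ in bounded deterministic vectors tend to zero in probability (Rubio and Mestre, 2011).

Since $U$ is $Z_h\Sigma_h^{-1}\Gamma$ plus independent noise,
$$\frac{U^\top(K_h-z)^{-1}U}m\to\mathfrak g_h\Theta_h+\int\frac{\mathfrak g_h\,\mathsf G(dt)}{(t-h)\{1+(t-h)\mathfrak g_h\}} .$$
The limit is the Stieltjes transform of a matrix measure $\nu_h$. By Stieltjes inversion, its density with respect to $\mu_h$ is
$$\Phi_h(x)=\Theta_h+\int\frac{\mathsf G(dt)}{(t-h)\,|1+(t-h)\mathfrak g_h(x)|^2}\quad(x>0),$$
with $\Phi_h(0)=\Theta_h$ if $\kappa<1$. Put $I_h=\int e_1^\top\Phi_h^{-1}e_1\,d\mu_h$. By (4), $I_0$ is the right side of the lemma.

We claim that $I_h\to I_0$ as $h\to0$. Fix $x>0$ with $\mathrm{Im}\,\mathfrak g_0(x)>0$. The analytic functions $\mathfrak z_h$ converge locally uniformly on $\mathbb C^+$ to the nonconstant function $\mathfrak z_0$. Take a small disc about $\mathfrak g_0(x)$. By Rouché's theorem, $\mathfrak z_h(\mathfrak g)=z$ has a root in the disc for all small $h$ and all $z$ near $x$. For $z\in\mathbb C^+$ that root is $\mathfrak g_h(z)$, by uniqueness. Hence $\mathfrak g_h(x)\to\mathfrak g_0(x)$.

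Scheffé's lemma now gives $\mu_h\to\mu_0$ in total variation. Also $\Phi_h\to\Phi_0$ almost everywhere under $\mu_0$, and the integrands are at most $2/c$. The claim follows. It remains to prove $\limsup E\|\xi\|^2/m\le I_h$ for each fixed $h>0$.

*Step 3: decomposing the score.* Let $D=K_h^{1/2}$, and fix $\delta\in(0,1)$ and $L>0$. Let $P_b$ be the nonzero spectral projections of $D$ for the sets $\{0\},(0,\delta],(\delta,2\delta],\dots$, and let $n_b$ be their ranks. Since $E\|D\|\le C$, their expected number is at most $C/\delta$.

Let $\Pi$ project onto the span of all $P_by$ and $P_bu$. Let $V_b$ be the orthogonal complement of these two vectors in the range of $P_b$. Its dimension $n_b'$ is at least $n_b-2$. Let $w_b$ be the projection of $\xi_h$ onto $V_b$, and write
$$\xi_h=\Pi\xi_h+w+w',\qquad w=\sum_bw_b\,1\{\|w_b\|^2\le Ln_b'\}.$$
If $n_b'\ge1$, then $n_b'\ge n_b/3$. By Jensen's inequality and the independence of $r_h$ and $K_h$,
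$$E\|w'\|^2\le\frac3L\,E\sum_b\frac{\|P_br_h\|^4}{\sigma_h^8\,n_b}=\frac3{L\sigma_h^4}E\sum_b(n_b+2)\le\frac{Cm}L. \tag{6}$$

*Step 4: reflections.* Given $(K_h,U)$, draw for each block retained in $w$ an independent $\tilde w_b$, uniform on the sphere of radius $\|w_b\|$ in $V_b$. Put $\tilde w=\sum_b\tilde w_b$. Let $O$ be the product of the reflections along $w_b-\tilde w_b$, omitting zero vectors. Then $O$ is symmetric and orthogonal, commutes with every $P_b$, and satisfies $OU=U$ and $Ow=\tilde w$.

On each block, $D$ is within $\delta/2$ of a multiple of the identity, and $O-I$ has rank at most one. Each block therefore contributes at most $4\delta^2$ to $\|ODO-D\|_F^2$, so
$$E\|ODO-D\|_F^2\le C\delta .$$
Write $Z_h=\sqrt m\,DV$, where $VV^\top$ projects onto the range of $D$. Since $O$ preserves that range, $\sqrt m\,ODOV$ has Gram matrix $m\,OK_hO$. The Gaussian shift formula and data processing give
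$$E\,\mathrm{KL}\{\mathsf K(\cdot\mid OK_hO)\,\|\,\mathsf K(\cdot\mid K_h)\}\le C\delta m/h. \tag{7}$$

The law of $(r_h,K_h,U)$ is invariant under orthogonal maps of $\mathbb R^m$, so we may choose $\xi_h$ equivariant. The whole construction is then equivariant. Hence $(OK_hO,U)=(OK_hO,OU)$ has an invariant law, and it lies in the same orbit as $(K_h,U)$. An invariant law is determined by the law of its orbit, so the two pairs have the same law. The vector $w$ computed from $(OK_hO,U)$ is $\tilde w$.

Extend the law of $(K_h,U,\tilde w)$ in two ways. Under $\mathsf P$, draw $K$ from $\mathsf K(\cdot\mid OK_hO)$. Under $\mathsf P'$, draw it from $\mathsf K(\cdot\mid K_h)$. With $\xi=\xi(K,U)$, the previous paragraph gives
$$E_{\mathsf P}\langle\tilde w,\xi\rangle=E\langle w,\xi\rangle,\qquad E_{\mathsf P}\|\xi\|^2=E\|\xi\|^2 .$$
Under $\mathsf P'$, $\tilde w$ is independent of $K$ given $(K_h,U)$. Each $\tilde w_b$ is sub-Gaussian with variance proxy $\|w_b\|^2/n_b'\le L$. So, for every $\lambda>0$,
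$$E_{\mathsf P'}\exp\{\lambda\langle\tilde w,\xi\rangle-\lambda^2L\|\xi\|^2/2\}\le1 .$$
Apply the inequality $E_{\mathsf P}\psi\le\mathrm{KL}(\mathsf P\|\mathsf P')+\log E_{\mathsf P'}e^\psi$, use (7), and optimize over $\lambda$. This yields
$$E\langle w,\xi\rangle\le(CL\delta m/h)^{1/2}(E\|\xi\|^2)^{1/2}. \tag{8}$$

*Step 5: conclusion.* By (5), (6), (8) and Jensen's inequality,
$$\Big(\frac{E\|\xi\|^2}m\Big)^{1/2}\le\Big(\frac{E\|\Pi r_h\|^2}{m\sigma_h^4}\Big)^{1/2}+\frac C{\sqrt L}+\Big(\frac{CL\delta}h\Big)^{1/2}.$$
Choose $\delta$ so that no $(j\delta)^2$, $j\ge1$, is an atom of $\nu_h$. Let $\mathcal I_b$ be the set of eigenvalue locations of $K_h$ that defines block $b$. With probability tending to one, only boundedly many blocks occur. Those with $\mu_h(\mathcal I_b)=0$ contribute $o_p(m)$ to $\|\Pi r_h\|^2$.

For the other blocks, $r_h^\top P_bU/(m\sigma_h^2)\to\mu_h(\mathcal I_b)e_1^\top$, and $U^\top P_bU/m$ converges to a matrix no smaller than $\int_{\mathcal I_b}\Phi_h\,d\mu_h$. By convexity of the matrix inverse, such a block contributes at most $\int_{\mathcal I_b}e_1^\top\Phi_h^{-1}e_1\,d\mu_h+o_p(1)$ to $\|\Pi r_h\|^2/(m\sigma_h^4)$. Since $\|r_h\|^2/m$ is uniformly integrable, the first term on the right has limit superior at most $I_h^{1/2}$. Let $\delta\to0$, then $L\to\infty$, and then $h\to0$. ∎

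### A.4 Proof of Theorem 2

Work under the reference law with $Y=\Delta^*\tilde\varepsilon/2+R$. Let $P_0$ project onto the covariates without the intercept. An invariant estimator is a function of $(P_0,Y,\varepsilon)$ and the cluster sizes.

*Replacing $P$ by $P_0$.* Let $T_0$ be a polynomial filter $T$ evaluated at $P_0$. We have $P-P_0=\iota\iota^\top$, where $\iota$ normalizes $(I-P_0)\mathbf 1$. The latter vector has norm at least $c\sqrt m$ under Assumption 2(d). The reference law is invariant under independent sign changes of whole clusters. Hence $\mathbf 1^\top wR=O_p(\sqrt m)$ for every polynomial $w$ in $P_0$ and $\mathcal A$. Telescoping gives $\|(T-T_0)R\|=O_p(1)$, and $T-T_0$ has bounded rank. So $\tau$ and $Q$ are unchanged, and we use $P_0$ in all filters below.

*Reduction to Fisher information.* Put
$$\rho_i=\{\bar R_i-E(\bar R_i\mid\bar X_i,N_i)\}/\sigma_{N_i}^2,\qquad \xi=E\{\rho\mid P_0,R,(N_i)_i\}.$$
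The full-data score for $\Delta^*$ is $\varepsilon^\top\rho/2$. A statistic of a model differentiable in quadratic mean again follows such a model, with the conditional expectation as its score (Bickel et al., 1993, Appendix A.5). The invariant data thus have score $\varepsilon^\top\xi/2$ and information $E\|\xi\|^2/4$ at every $\Delta^*$. We shall prove
$$\limsup E\|\xi\|^2/m\le4/v^*. \tag{9}$$

Given (9), the risk bound follows from the van Trees inequality (Gill and Levit, 1995). For a regular estimator with limit law $\mathcal L$, let $\mathcal L_t$ be its shift by $t$. Hellinger distance decreases under statistics and is lower semicontinuous under weak convergence. So (9) gives $\|\sqrt{d\mathcal L_t}-\sqrt{d\mathcal L}\|_2\le|t|/(2\sqrt{v^*})$. If $\mathcal L$ has finite variance and mean $x_0$, the Cauchy–Schwarz inequality yields
$$|t|=\Big|\int(x-x_0-t/2)\,d(\mathcal L_t-\mathcal L)\Big|\le|t|\Big\{\frac{\mathrm{Var}(\mathcal L)+t^2/4}{v^*}\Big\}^{1/2}.$$
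Letting $t\to0$ gives $\mathrm{Var}(\mathcal L)\ge v^*$.

Given the covariates and sizes, $\mathrm{Cov}(R_j,\rho_i)=1\{i=j\}\mathbf 1$. Therefore, for every filter,
$$m^{-1}E\|\xi\|^2=m^{-1}E\|\xi-TR\|^2+2\tau(T)-Q(T)+o(1). \tag{10}$$
We may pass to subsequences when proving (9). In cases (i) and (ii) we may assume $\kappa>0$.

*Case (iii).* Let $\Pi_s$ project onto the range of $J_sP_0J_s$. When $p=o(m)$, the nonzero eigenvalues of $J_sP_0J_s$ are bounded below with probability tending to one. So $T=\sum_s\sigma_s^{-2}B(J_s-\Pi_s)$ agrees with a filter, and $\tau(T)=Q(T)=E\sigma_{N_1}^{-2}$. By (1), $4/v^*\ge E\sigma_{N_1}^{-2}$. Also $E\|\xi\|^2\le E\|\rho\|^2=mE\sigma_{N_1}^{-2}$. This proves (9), and (10) then gives the formula for $v^*$.

*Case (ii).* After recoding, the covariate matrix is $DG$, where $G$ is standard normal and $D\in\mathcal A$ has eigenvalues in $[c,C]$. There are $L=|\mathcal N|+1$ regression slopes, one for each of $J_0$ and the $J_s$. After a rotation of the covariates,
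$$R=\sum_{l\le L}D_lG_l+D_0e,\qquad \rho=\mathrm{diag}(N_i)\,BD_0^{-1}e .$$
Here $G_l$ is column $l$ of $G$, $e$ is independent standard normal noise, the $D_l\in\mathcal A$ are bounded, and $D_0\succeq cI$.

Condition on the sizes, with $M>p$, and on the projection $\Pi=D^{-1}(P_0D^{-2}P_0)^+D^{-1}$ onto the columns of $G$. The matrix $\Theta=(G_1,\dots,G_L)$ is rotationally invariant within the range of $\Pi$, and $S=\Theta^\top\Theta$ has the $\mathrm{Wishart}_L(M,I)$ law.

Compare this with the prior $\mathsf N$ under which the columns are independent $N(0,(M/p)\Pi)$. The density ratio $\ell$ is proportional to
$$\det(S)^{(M-p)/2}\exp\{-(1-p/M)\,\mathrm{tr}\,S/2\}.$$
It is maximal at $S=MI$, and Stirling's formula bounds that maximum by $C(M/p)^{L(L+1)/4}\le C$.

Put $\bar\ell=E_{\mathsf N}(\ell\mid R)$. The two posterior means of $\Theta$ differ by $\mathrm{Cov}_{\mathsf N}(\Theta,\ell\mid R)/\bar\ell$. The normal posterior covariance has norm at most $M/p$, so the squared norm of this difference is at most $C/\bar\ell$. The true law of $R$ has density $\bar\ell$ relative to its law under $\mathsf N$, so the expected squared norm is at most $C$. Consequently,
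$$\xi=\mathrm{diag}(N_i)\,B\Big(\frac Mp\sum_{l=1}^LD_l\Pi D_l+D_0^2\Big)^{-1}R+O_{L^2}(1).$$
Along a subsequence the scalar coefficients converge, and $M/p\to EN_1/\kappa$ in probability. The matrix multiplying $R$ is then within $o_p(1)$ of a filter. Equations (10) and (1) give (9).

*Case (i).* Let $X_b=\sqrt n\,(\bar X_i^\top)_i$ and $y=\sqrt n\,BR$. Let $(X_w,y_w)$ collect orthonormal within-cluster contrasts of the covariates and of $R$. These are independent of $(X_b,y)$. Let $S=(X_w,y_w)^\top(X_w,y_w)$, and put
$$W=X_w^\top X_w,\qquad K=X_bW^{-1}X_b^\top,\qquad u=X_bW^{-1}X_w^\top y_w .$$
The Woodbury identity gives
$$H=K(I+K)^{-1},\qquad \sqrt n\,BP_0J_0R=(I-H)u. \tag{11}$$

Fix $S$, and let $\chi=W^{-1/2}X_w^\top y_w$. Two values of $X_b$ with the same $(K,u)$ differ by right multiplication by $G=W^{-1/2}OW^{1/2}$, where $O$ is orthogonal and fixes $\chi$. The matrix $(X_wG,y_w)$ again has Gram matrix $S$, and has the same conditional law as $(X_w,y_w)$. So the law of $(P_0,y_w)$ given $(X_b,y,S)$ depends only on $(K,u,S)$. It follows that $E\|\xi\|^2/m\le Ej_m(S)$, where
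$$j_m(S)=m^{-1}E\{\|E(\rho\mid K,u,y,S)\|^2\mid S\}\le C .$$

Suppose (9) fails. Then, for some $\eta>0$ and along a subsequence, $j_m(S)>4/v^*+\eta$ with probability bounded away from zero. Since $0<\kappa<n-1$, the eigenvalues of $W/m$ and the number $\|\chi\|^2/m$ lie in $[c,C]$ with probability tending to one. We can therefore fix values $S=S_m$ for which all these bounds hold and the limits in Lemma 1(a) hold conditionally.

Rotate the columns of $\sqrt m\,X_bW^{-1/2}$ to obtain $(u_0,Z)$ with $u_0=\sqrt m\,u/\|\chi\|$. Then $K=K'+u_0u_0^\top/m$, where $K'=ZZ^\top/m$. Lemma 3 applies to $(Z,y,u_0)$, and $\rho$ is $\sqrt n$ times the $r/\sigma^2$ of that lemma. Along a further subsequence,
$$\limsup j_m(S_m)\le n\sup_{f,g}\operatorname{plim}\frac{2\,\mathrm{tr}f(K')-\|f(K')y+g(K')u_0\|^2}m .$$

Expanding $K'=K-u_0u_0^\top/m$ gives $f(K')y+g(K')u_0=f(K)y+\tilde g(K)u_0$, where the coefficients of the polynomial $\tilde g$ converge. Also $\mathrm{tr}f(K')=\mathrm{tr}f(K)+O_p(1)$. The spectrum of $K$ is bounded with probability tending to one, and we may assume that $\|\chi\|^2/m$ converges. By (11), the vector above equals $\sqrt n\,TR+o_p(\sqrt m)$ for a filter $T$ with $\tau(T)=\operatorname{plim}\mathrm{tr}f(K)/m$. The right side of the display is therefore at most
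$$\sup_T\{2\tau(nT)-Q(nT)\}=4/v^*,$$
which is a contradiction. ∎

### A.5 Proof of Proposition 2

(a) Since $PJ_0P=P-PJ_nP$, the polynomial filters are exactly $T=f(H)B+g(H)BPJ_0$. For these, $\tau(T)=\int f\,d\mu$ and $Q(T)=\int(f,g)\,d\nu\,(f,g)^\top$. Apply (1) and (4).

(b) Work under the reference law, and let $\Pi$ project onto the columns of $X_b$. The estimator is a function of $(\Pi,\bar Y,\varepsilon)$. By rotational invariance, $E(\rho\mid\Pi,\bar R)$ lies in the span of $\Pi\bar R$ and $(I-\Pi)\bar R$. Its squared norm is thus at most the conditional mean of
$$\|(I-\Pi)\rho\|^2+(\rho^\top\Pi\bar R)^2/\|\Pi\bar R\|^2 .$$
With $\kappa_1=\min(\kappa,1)$,
$$\frac{\|(I-\Pi)\rho\|^2}m\to\frac{1-\kappa_1}{\sigma^2},\qquad \frac{\rho^\top\Pi\bar R}m\to\kappa_1,\qquad \frac{\|\Pi\bar R\|^2}m\to\sigma^2_{\rm tot}-(1-\kappa_1)\sigma^2 .$$
The information argument of Section A.4 gives the lower bound $v^{\rm sum}$.

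For $\kappa\ge1$, the difference in means attains it. For $\kappa<1$, the nonzero eigenvalues of $H$ are bounded below with probability tending to one, so $\{x(I-\Pi)+x'\Pi\}B$ agrees with a filter. The best $(x,x')$ gives $4Q/\tau^2=v^{\rm sum}$. Thus $v^*\le v^{\rm sum}$, and the construction of Section 2.3 with this filter attains $v^{\rm sum}$ at the reference law from cluster means. The choice $x'=0$ is cluster-level ANCOVA and gives $4\sigma^2/(1-\kappa)$.

(c) In the notation of case (i),
$$y-zu=X_b(\beta-zb)+e_b-zX_bW^{-1}X_w^\top e_w ,$$
where $e_b,e_w$ are independent standard normal vectors. Rotational invariance within the range of $P_0$ gives $E(X_b\delta_1\delta_2^\top X_b^\top\mid P_0)=(mn/p)\,\delta_1^\top\delta_2\,H$ for fixed vectors $\delta_1,\delta_2$. Given $P_0$, the second-moment matrix of $y-zu$ is therefore
$$I+(mn/p)\|\beta-zb\|^2H+z^2H(I-H)^{-1}.$$
By polarization and (11), this determines $\nu$ and proves (2).

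If $\beta=2b$, take $z=2$ and use $v^*\le4\int\varphi\,d\mu$ together with
$$\int\frac t{1-t}\,d\mu\le\lim\frac{E\,\mathrm{tr}K}m=\frac\kappa{n-1-\kappa}.$$

The individual-level and mixed-model filters satisfy $T_\Omega R\propto f(H)(y-u)$, with $f(t)=(1-t)/\{1+n\gamma(1-t)\}$. They therefore correspond to $z=1$. By the Cauchy–Schwarz inequality, their variances are at least $4\|b\|^2/(\kappa\int t^{-1}d\mu)$. For $\kappa>1$, the law $\mu$ depends only on $(n,\kappa)$ and is supported away from zero, so the integral is finite. Finally, $v^{\rm sum}=4(1+4\|b\|^2)/n$. ∎
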